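# MONK with Many Blocks – Size, Limit Law and Local Power of the Median-of-Means MMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MONK estimator of maximum mean discrepancy (MMD) maximizes a median of $Q$ block means over the unit ball of a reproducing kernel Hilbert space. To withstand a growing number of outliers, $Q$ has to grow. We determine the effect of this growth. We prove a deviation bound in which the leading dependence on $Q$ drops from $Q^{1/2}$ to at most $Q^{1/6}$, and show that its spectral term is sharp for every covariance operator. As $Q\to\infty$ with sufficiently large blocks, the root-$N$ scaled statistic has a null limit law if and only if the covariance eigenvalues satisfy $\sum_j(\lambda_j/j)^{1/3}<\infty$. The energy distance on an interval violates this condition, and the statistic is then inflated by a factor of order $(\ln Q)^{3/4}$. Whenever the series diverges, the MONK test loses all power against root-$N$ alternatives orthogonal to the top eigenspace.

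## 1 Introduction

A kernel $K$ represents a distribution $\mathbb P$ by its mean embedding $\mu_{\mathbb P}=\int K(\cdot,x)\,d\mathbb P(x)$ in a reproducing kernel Hilbert space (RKHS). The distance between two embeddings is the MMD, which includes the energy distance (Sejdinovic et al., 2013). Its classical estimator is well understood. Under the null hypothesis it is of order $N^{-1/2}$, and its rescaled square has a weighted chi-square limit (Gretton et al., 2012).

Building on Lugosi & Mendelson (2019), Lerasle et al. (2019) made this estimator outlier-robust by replacing the mean with a median of $Q$ block means. Their MONK estimators have error at most of order
$$\sqrt{\operatorname{Tr}\Sigma/N}+\sqrt{\|\Sigma\|Q/N},\tag{1}$$
where $\Sigma$ is the covariance operator. Since $Q$ must exceed twice the number of outliers, one would like to take it large, and then (1) deteriorates. For a scalar mean the deterioration is only apparent: with large blocks, the median-of-means is asymptotically normal and costs a factor $\pi/2$ in variance (Minsker & Strawn, 2017). *Does the same hold for MONK, and what is its null distribution?*

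Dimension-free improvements of (1) are known after the median is modified. Minsker (2018) replaces it by a Huber-type estimator, and notes that a Lipschitz score is crucial to his proof. For Gaussian data, Minasyan & Zhivotovskiy (2023) average the median over random perturbations of the direction. For the median itself, limit theory is available in fixed dimension (e.g., Zuo, 2003), but we know of no dimension-free bound better than (1).

The closest probabilistic results concern random hyperplane tessellations. Oymak & Recht (2015) and Dirksen et al. (2022) bound their error by a covering-number term and a cube-root term. The latter paper shows that both terms are needed, up to logarithms. The same cube root appears below. A limit theorem, however, allows no logarithmic loss, and the energy distance lies exactly where logarithms decide the answer. We therefore use generic chaining on ellipsoids, in the manner of Talagrand's (2014) treatment of the Leighton–Shor (1989) matching theorem, where the exponent $3/4$ also occurs. Our lower bound chooses one coordinate at a time, in the spirit of Kim & Roche (1998).

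Section 2 sets up the problem. Section 3 states the results, and Section 4 applies them to standard kernels. Complete proofs are in the supplement.

## 2 Definitions & Problem Formulation

**Notations:** $\mathcal H$ is the separable RKHS of $K$ and $B$ is its closed unit ball. The letters $c,C$ denote positive universal constants, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The samples $x_{1:N}\sim\mathbb P$ and $y_{1:N}\sim\mathbb Q$ are independent, and $K(x,x)$ is integrable under both laws. The indices are split into blocks $S_1,\dots,S_Q$ of size $m=N/Q\ge2$. We take $Q$ odd, so that medians are unambiguous.

The MONK estimator of MMD is
$$\widehat{\mathrm{MMD}}_Q=\sup_{f\in B}\ \operatorname*{med}_{q}\ \frac1m\sum_{n\in S_q}[f(x_n)-f(y_n)].$$
The MONK estimator $\hat\mu_{\mathbb P,Q}$ of the embedding minimizes over $f\in\mathcal H$ the quantity
$$\sup_{g\in\mathcal H}\ \operatorname*{med}_q\ \frac1m\sum_{n\in S_q}\big[\|f-K(\cdot,x_n)\|^2-\|g-K(\cdot,x_n)\|^2\big].$$

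For the embedding, put $\xi_n=K(\cdot,x_n)-\mu_{\mathbb P}$. For MMD, put $\xi_n=K(\cdot,x_n)-K(\cdot,y_n)-(\mu_{\mathbb P}-\mu_{\mathbb Q})$. In both cases define
$$Z_q=\frac1{\sqrt m}\sum_{n\in S_q}\xi_n,\qquad M_{N,Q}(f)=\sqrt Q\operatorname*{med}_q\langle f,Z_q\rangle,\qquad T_{N,Q}=\sup_{f\in B}M_{N,Q}(f).$$
An adversary who sees the data may replace $N_c$ of the observations (pairs, for MMD). The estimators and $M_{N,Q}$ are then computed from the corrupted data. Lerasle et al. (2019, Step-1 of Sections A.1 and A.2) prove the deterministic inequalities
$$\sqrt N\,\|\hat\mu_{\mathbb P,Q}-\mu_{\mathbb P}\|\le(1+\sqrt2)T_{N,Q},\qquad \sqrt N\,\big|\widehat{\mathrm{MMD}}_Q-\mathrm{MMD}\big|\le T_{N,Q}.\tag{2}$$
The second is an equality when $\mathbb P=\mathbb Q$.

Our **goal** is to find the size and the limit law of $T_{N,Q}$, and the local power of the resulting test.

A **few further quantities** are needed. Let $\Sigma\neq0$ be the covariance operator of the clean $\xi_n$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $e_j$. Write $\sigma(f)=\langle f,\Sigma f\rangle^{1/2}$ and
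$$A_J=\sum_{j\le J}\Big(\frac{\lambda_j}{j}\Big)^{1/3},\qquad R_J=\sum_{j>J}\lambda_j,$$
$$\Gamma_Q=\sqrt{\operatorname{Tr}\Sigma}+\inf_{J\ge0}\Big\{\lambda_1^{1/4}A_J^{3/4}+(\lambda_1Q)^{1/6}R_J^{1/3}\Big\}.\tag{3}$$
As $Q\to\infty$, the infimum increases to $\lambda_1^{1/4}A_\infty^{3/4}\in(0,\infty]$.

Two numbers measure how far a block is from being Gaussian. The first is
$$\tau_m=\min\Big\{\tau>0:\ \sup_{f\in B}\mathbb E\big[\langle f,\xi_1\rangle^2\,\mathbb I\{|\langle f,\xi_1\rangle|>\tau\sqrt m\}\big]\le\tau^2\Big\}.$$
We have $\tau_m\le\sqrt{\lambda_1}$, and $\tau_m\to0$ by dominated convergence. If $\|\langle f,\xi_1\rangle\|_{L^p}\le L$ on $B$ for some $p\in[2,\infty]$, then $\tau_m\le Lm^{1/p-1/2}$.

The second is the 2-Wasserstein distance $w_m$ between the law of $Z_1$ and $\mathcal N(0,\Sigma)$. It tends to zero by the central limit theorem in $\mathcal H$, since the second moments agree.

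Finally, $M_Q$ and $T_Q$ denote $M_{N,Q}$ and $T_{N,Q}$ with the $Z_q$ replaced by independent $G_q\sim\mathcal N(0,\Sigma)$.

## 3 Main Results

The first result applies to both MONK estimators through (2).

**Theorem 1 (Deviation bound).** *Let $\eta\in(0,1)$, $Q\ge32\ln(2/\eta)$ and $N_c\le Q/4$. With probability at least $1-\eta$,*
$$T_{N,Q}\lesssim\Gamma_Q+\sqrt Q\,\tau_m+\sqrt{\lambda_1}\Big(\sqrt{\ln(2/\eta)}+\frac{N_c}{\sqrt Q}\Big).$$

**Theorem 2 (Exact size).** *For every $\Sigma$ and every odd $Q$,*
$$\mathbb E\,T_Q\asymp\Gamma_Q .$$
*If $N_c=0$, there is a coupling with $\mathbb E|T_{N,Q}-T_Q|\le Qw_m$.*

**Theorem 3 (Limit law).** *Fix the distributions, and let $Q\to\infty$ with $Q\tau_m^2\to0$ and $N_c=o(\sqrt Q)$.*

*(i) If $\sum_j(\lambda_j/j)^{1/3}<\infty$, then $M_{N,Q}$ converges weakly in $\ell^\infty(B)$ to a tight centered Gaussian process $W$ with*
$$\mathbb E\,W(f)W(g)=\sigma(f)\sigma(g)\arcsin\frac{\langle f,\Sigma g\rangle}{\sigma(f)\sigma(g)},$$
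*where $W(f)=0$ if $\sigma(f)=0$. In particular, $\sqrt N\,\widehat{\mathrm{MMD}}_Q\Rightarrow\sup_BW$ when $\mathbb P=\mathbb Q$.*

*(ii) If the series diverges, then $T_{N,Q}\to\infty$ in probability.*

For the last result, let $\psi$ be bounded with $\int\psi\,d\mathbb P=0$. Write $\Pr_\psi$ for the law of clean data with $d\mathbb Q=(1+\psi/\sqrt N)\,d\mathbb P$. The quantities $\Sigma$ and $w_m$ refer to the null $\psi=0$.

**Theorem 4 (Loss of local power).** *Assume that $\sum_j(\lambda_j/j)^{1/3}=\infty$, and that $\int\psi e_j\,d\mathbb P=0$ whenever $\lambda_j=\lambda_1$. If $Q\to\infty$ and $Q(w_m+N^{-1/4})\to0$, then*
$$\sup_{t\in\mathbb R}\Big|\Pr\nolimits_\psi\big(\widehat{\mathrm{MMD}}_Q>t\big)-\Pr\nolimits_0\big(\widehat{\mathrm{MMD}}_Q>t\big)\Big|\to0 .$$

*Proof (sketch).* A median is governed by the indicators $\mathbb I\{\langle f,Z_q\rangle>a\}$, whose increments have size $\sqrt{\sigma(f-g)}$ rather than $\sigma(f-g)$. Chaining in this metric gives Theorems 1 and 3(i). For the lower bound, we spend half of $\|f\|^2$ on $e_1$, so that few blocks lie near the median. The other half is used to push those few blocks upward. When the series diverges, this strategy is so profitable that a maximizer puts vanishing weight on every fixed eigenvector outside the top eigenspace. That gives Theorem 4. Details are in Section A. ∎

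**Remarks:**

- **Dependence on $Q$.** Taking $J=0$ gives $\Gamma_Q\le\sqrt{\operatorname{Tr}\Sigma}+(\lambda_1Q)^{1/6}(\operatorname{Tr}\Sigma)^{1/3}$. So Theorem 1 is never worse than (1), up to constants. For fixed distributions and $\eta$, it is of strictly smaller order whenever $Q,m\to\infty$ and $N_c=o(Q)$. No additional moment is needed.
- **Dependence on $\Sigma$.** The exponent $1/6$ is attained by one eigenvalue $1$ and $d=\lceil Q^{2/3}\rceil$ eigenvalues $1/d$. Thus the largest directional median of $Q$ Gaussian vectors with $\operatorname{Tr}\Sigma=2$ can be of order $Q^{-1/3}$.
- **Smoothing.** The bounds of Minsker (2018) and Minasyan & Zhivotovskiy (2023) have $\sqrt{\operatorname{Tr}\Sigma}$ in place of $\Gamma_Q$. By Theorem 2, no such uniform bound holds for the unmodified median.
- **Range of $Q$.** The condition $Q\tau_m^2\to0$ holds for $Q=o(N^{1/2})$ if $K$ is bounded. It holds for $Q=o(N^{1/3})$ if the features have fourth moments.
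- **Separation rate.** If the series converges, $\Gamma_Q$ is bounded, so MONK keeps the separation rate $N^{-1/2}$ while $\sqrt Q\tau_m$ and $N_c/\sqrt Q$ stay bounded. If it diverges, Theorem 4 shows that no deterministic critical value restores this rate, even one computed from $\mathbb P$.
- **Scope.** The lower bounds concern $T_{N,Q}$, and hence the MMD estimator under the null. We do not prove that $\|\hat\mu_{\mathbb P,Q}-\mu_{\mathbb P}\|$ is equally large.

## 4 Illustrations

In this section, constants may depend on $K$ and $\mathbb P$. If $\lambda_j\asymp j^{-2\beta}$, then (3) gives, for $Q\ge3$,
$$\Gamma_Q\asymp\begin{cases}1,&\beta>1,\\ (\ln Q)^{3/4},&\beta=1,\\ Q^{(1-\beta)/(2+2\beta)},&1/2<\beta<1.\end{cases}$$

**Example-1 (kernels on a cube).** Let $\mathbb P=\mathbb Q$ be uniform on $[0,1]^d$. If $\mathcal H$ is a Sobolev space of order $s>d/2$, then $\beta=s/d$ (Edmunds & Triebel, 1996). The classical statistic has a limit law for all such $s$, whereas MONK has one exactly when $s>d$.

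| Kernel | Order of $\Gamma_Q$ | Null limit as $Q\to\infty$ |
|---|---|---|
| Polynomial, Gaussian | $1$ | $\sup_BW$ |
| Laplace, $d=1$ | $(\ln Q)^{3/4}$ | diverges |
| Laplace, $d\ge2$ | $Q^{(d-1)/(6d+2)}$ | diverges |

For a bounded kernel, Lemma 11 applied to the first $D$ coordinates gives $w_m\lesssim\sqrt{D/m}\,\ln m+\sqrt{R_D}$. Hence in all these cases $Qw_m\to0$ for $Q$ up to a power of $N$.

**Example-2 (energy distance).** Let $K(x,y)=\min(x,y)$ and let $\mathbb P$ be uniform on $[0,1]$. Under the null, $\lambda_j=2/(\pi j)^2$, $e_j\propto1-\cos(\pi jx)$ and $w_m\lesssim m^{-1/4}\ln m$. For large $N$ and $3\le Q\le N^{1/6}$, Theorem 2 gives
$$\mathbb E\,\widehat{\mathrm{MMD}}_Q\asymp\frac{(\ln Q)^{3/4}}{\sqrt N}.$$
If $Q\to\infty$ in this range, the power of the test tends to its level for every $\psi$ orthogonal to $\cos(\pi x)$. This includes every perturbation symmetric about $1/2$, however large its fixed amplitude.

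---

# Supplement

Section A proves the theorems, Section B proves the technical lemmas, and Section C states the external results.

The statements are homogeneous, so we normalize $\lambda_1=1$. The proofs of Theorems 1–3 use only that the $\xi_n$ are i.i.d., centered and square-integrable in a separable Hilbert space. They therefore apply to linear images of $\xi_n$. They also apply to $M_Q$ with $\tau_m$ as small as we please, by taking Gaussian $\xi_n$ and large $m$. Since $M_{N,Q}$ is continuous, its suprema may be taken over countable dense sets.

Below, $Z_q$ always denotes the clean block, $\tau=\tau_m$, $f_j=\langle f,e_j\rangle$ and $Z_f=\langle f,Z_1\rangle$. For $0<\epsilon\le1$, put
$$F_\epsilon=\{f\in B:\sigma(f)\ge\epsilon\},\qquad\Psi(\rho)=\sum_j\min(\lambda_j,\rho^2),$$
$$\nu_a(f)=\frac1{\sqrt Q}\sum_q\big[\mathbb I\{\langle f,Z_q\rangle>a\}-\Pr(Z_f>a)\big],$$
$$s_j(f)=\Big(\sum_{k\ge j}\lambda_kf_k^2\Big)^{1/2},\qquad\delta_n(f)=8^{-n}+\sum_{l=0}^n8^{l-n}s_{2^l}(f).$$

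## A Proofs of Theorems 1–4

### A.1 Proof of Theorem 1

We first bound the process $\nu_a$, and then pass to medians.

**Step-1:** Put $\gamma=\Gamma_Q/\sqrt Q+\tau$, so that $\sqrt Q\gamma\ge1$. By (3), there is $J$ with
$$A_J^{3/2}\le Q\gamma^2,\qquad R_J\le Q\gamma^3.$$
Choose $n\ge0$ with $Q\gamma/2<2^n\le Q\gamma$. Hölder's inequality gives
$$A_{2^n}\le A_J+R_J^{1/3}\Big(\sum_{j\le2^n}j^{-1/2}\Big)^{2/3}\lesssim(Q\gamma^2)^{2/3}.$$
By Lemma 6(b), $\sum_{l\le n}\sqrt{2^l\delta_l(f)}\lesssim\sqrt Q\gamma$ on $B$. The last term of this sum gives $\delta_n(f)\lesssim\gamma$. Hence Lemma 7 applies with $\rho=C\gamma$.

For $j\le J$, monotonicity gives $j(\lambda_j/j)^{1/3}\le A_J$, that is, $\lambda_j\le A_J^3/j^2$. Therefore
$$\Psi(\rho)\le\int_0^\infty\min(A_J^3x^{-2},\rho^2)\,dx+R_J=2A_J^{3/2}\rho+R_J\lesssim Q\gamma^2\rho.$$
Take $k=0$ in Lemma 7. The map $\pi_0$ has a bounded number of values, and each $\nu_a(f)$ has variance at most $1/4$. We obtain
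$$\mathbb E\sup_{F_\epsilon}|\nu_a|\lesssim\sqrt Q\,\gamma/\epsilon\qquad\text{for all }a\text{ and }\epsilon.\tag{4}$$

**Step-2:** Let $t=\ln(2/\eta)$ and $u=L(\gamma+\sqrt{t/Q}+N_c/Q)$, where $L$ is a large universal constant. Let $p(f)$ be the fraction of blocks with $\langle f,Z_q\rangle>u$. It suffices to show that $p(f)+N_c/Q<1/2$ for all $f\in B$.

- **Directions with $\sigma(f)>u/32$.** Apply (4) and Lemma 10 on each $F_{2^{-i}}$, $i\ge1$, with deviation $2^i\sqrt t$. The total failure probability is at most $\sum_ie^{-2\cdot4^it}\le\eta/2$. Outside this event,
$$\nu_u(f)/\sqrt Q\lesssim(\gamma+\sqrt{t/Q})/\sigma(f)\quad\text{whenever }\sigma(f)>0.$$
Since $\Phi(x)\ge1/2+cx$ on $[0,32]$ and $\sigma(f)\le1$, Lemma 5(a) yields
$$p(f)+\frac{N_c}Q\le\frac12-\frac{cu-C(\gamma+\sqrt{t/Q}+N_c/Q)}{\sigma(f)}<\frac12.$$
- **Directions with $\sigma(f)\le u/32$.** Here we use $p(f)\le(Qu)^{-1}\sum_q|\langle f,Z_q\rangle|$. By symmetrization and contraction, the supremum of $p$ over these directions has mean at most
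$$\frac1{32}+\frac4u\sqrt{\frac{\operatorname{Tr}\Sigma}Q}\le\frac1{16}.$$
By Lemma 10, it exceeds $3/16$ with probability at most $e^{-Q/32}\le\eta/2$. Finally, $3/16+1/4<1/2$. ∎

**A localized form.** Let $\Lambda$ multiply $e_j$ by $\min(1,\epsilon/\sqrt{\lambda_j})$ and fix $\ker\Sigma$. If $f\in B$ and $\sigma(f)\le\epsilon$, then $\|\Lambda^{-1}f\|\le\sqrt2$. The vectors $\Lambda\xi_n$ have covariance eigenvalues $\min(\lambda_j,\epsilon^2)$, and their $\tau_m$ is at most $\tau$. Theorem 1 applied to them shows that, with probability at least $1-\eta$,
$$\sup_{f\in B,\ \sigma(f)\le\epsilon}|M_{N,Q}(f)|\lesssim\epsilon^{1/3}\Gamma_Q+\sqrt{\Psi(\epsilon)}+\sqrt Q\tau+\epsilon\Big(\sqrt{\ln(2/\eta)}+\frac{N_c}{\sqrt Q}\Big).\tag{5}$$

### A.2 Proof of Theorem 2

Step-1 gives the coupling and the upper bound. Steps 2–5 give the lower bound.

**Step-1:** Couple each $Z_q$ optimally with $G_q$, independently over $q$. Then $|T_{N,Q}-T_Q|\le\sqrt Q\max_q\|Z_q-G_q\|$, which has mean at most $Qw_m$.

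Since $T_Q\le2Q^{-1/2}\sum_q\|G_q\|$, we have $\mathbb ET_Q^2\le4Q\operatorname{Tr}\Sigma$. This proves the upper bound for $Q\le32$. For larger $Q$, Theorem 1 gives
$$\Pr\big(T_Q>C(\Gamma_Q+\sqrt t)\big)\le2e^{-t}\qquad(0<t\le Q/32).$$
Integrate this bound. By Cauchy–Schwarz, the exceptional event at $t=Q/32$ contributes at most $(8Qe^{-Q/32}\operatorname{Tr}\Sigma)^{1/2}\lesssim\Gamma_Q$.

**Step-2 (reduction):** The mean $\bar G$ is independent of $(G_q-\bar G)_q$, whose law is symmetric. Taking $f=\bar G/\|\bar G\|$ gives
$$\mathbb ET_Q\ge\sqrt Q\,\mathbb E\|\bar G\|\gtrsim\sqrt{\operatorname{Tr}\Sigma}.$$
Write $\Gamma_Q=\sqrt{\operatorname{Tr}\Sigma}+\sqrt Qu$, where now
$$u=\inf_J\big\{Q^{-1/2}A_J^{3/4}+(R_J/Q)^{1/3}\big\}.$$
Let $L_0$ be a large universal constant. If $\sqrt Qu\le L_0$, we are done because $\operatorname{Tr}\Sigma\ge1$. If $u\ge1$, we are done because $u^2\le u^3\le\operatorname{Tr}\Sigma/Q$. As $T_Q\ge0$, it remains to prove that
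$$L_0/\sqrt Q<u<1\quad\Longrightarrow\quad\Pr\Big(\sup_{f\in B,\ f_1=1/\sqrt2}M_Q(f)\ge c\sqrt Qu\Big)\ge0.09.\tag{6}$$

**Step-3 (magnitudes):** We find a finitely supported $\theta\in B$, with $\theta_1=0$ and $\theta_j\ge0$, such that
$$U:=\sum_j\frac{\alpha_j}{\sqrt{Qr_j}}\gtrsim u,\qquad\text{where }\alpha_j=\sqrt{\lambda_j}\theta_j,\quad r_j=\max(s_j(\theta),u).$$
Let $J\ge1$ be the number of eigenvalues larger than $u^2$. By the definition of $u$, one of the following cases occurs.

- **Case $R_J\ge Qu^3/8$.** Choose $J'$ with $R:=\sum_{J<j\le J'}\lambda_j\ge R_J/2$. Set $\theta_j=\sqrt{\lambda_j/R}$ on this range. Then every $r_j$ equals $u$, so $U=\sqrt{R/(Qu)}\ge u/4$.
- **Case $A_J^{3/4}\ge\sqrt Qu/2$.** Here $A:=A_J\ge2$. Set $\theta_j^2=(\lambda_j/j)^{1/3}/A$ for $2\le j\le J$. Then
$$\sum_j\alpha_j^{1/2}j^{-1/4}=(A-1)A^{-1/4}\ge A^{3/4}/2.$$
Monotonicity gives $A\ge(Ju)^{2/3}$. Together with Lemma 6(a), this yields
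$$\sum_{j\le J}\sqrt{r_j/j}\le\sum_{2^l\le J}\sqrt{2^ls_{2^l}(\theta)}+2\sqrt{Ju}\lesssim A^{3/4}.$$
By Cauchy–Schwarz, $A^{3/2}/4\le\sqrt QU\sum_{j\le J}\sqrt{r_j/j}$. Thus $U\gtrsim A^{3/4}/\sqrt Q\gtrsim u$.

**Step-4 (signs):** The vectors $\mathbf g_j=(\langle e_j,G_q\rangle/\sqrt{\lambda_j})_{q\le Q}$ are independent standard Gaussians in $\mathbb R^Q$. Start from $Y^{(1)}=\mathbf g_1$. For $j=2,3,\dots$, up to the last index in the support of $\theta$, define
$$I_j=\{q:|Y^{(j-1)}_q|\le200r_j\},\qquad\mathbf v_j=\mathbf 1_{I_j}/\sqrt{|I_j|},\qquad\zeta_j=\mathbf v_j\cdot\mathbf g_j,$$
$$\tilde{\mathbf g}_j=\zeta_j\mathbf v_j+\operatorname{sign}(\zeta_j)(\mathbf g_j-\zeta_j\mathbf v_j),\qquad Y^{(j)}=Y^{(j-1)}+\alpha_j\tilde{\mathbf g}_j.$$
If $I_j$ is empty, let $\mathbf v_j$ be a fixed nonnegative unit vector.

Given $\mathbf g_1,\dots,\mathbf g_{j-1}$, both $\zeta_j$ and $\tilde{\mathbf g}_j$ are standard Gaussian. So the sequences $(Y_q^{(j)})_j$ are independent Gaussian random walks. Their endpoints $Y_q$ have variance in $[1,2]$, and $Y_q-Y_q^{(j-1)}$ has variance $s_j(\theta)^2$.

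Put $f=2^{-1/2}\big(e_1+\sum_j\operatorname{sign}(\zeta_j)\theta_je_j\big)\in B$. Since $\operatorname{sign}(\zeta_j)\mathbf g_j=\tilde{\mathbf g}_j+(|\zeta_j|-\zeta_j)\mathbf v_j$,
$$\sqrt2\langle f,G_q\rangle=Y_q+\Delta_q,\qquad\Delta=\sum_j\alpha_j(|\zeta_j|-\zeta_j)\mathbf v_j\ge0.$$

**Step-5 (the median moves):** Give index $j$ the weight $\alpha_j/(U\sqrt{Qr_j})$. These weights sum to one. Markov's inequality gives three facts.

1. We have $\Pr(\zeta_j\le-1/2)>0.3$. So with probability at least $1/8$, the indices with $\zeta_j\le-1/2$ have weight at least $0.2$.
2. We have $\mathbb E|I_j|\le160Qr_j$. So with probability at least $0.99$, the indices with $|I_j|>10^6Qr_j$ have weight at most $0.05$.
3. Call $q$ *neglected* if $\{j:q\notin I_j\}$ has weight above $0.05$. Given $Y_q$, the variable $Y_q^{(j-1)}$ has mean of modulus at most $|Y_q|$ and variance at most $s_j(\theta)^2$. On $\{|Y_q|\le u\}$ we thus have $\Pr(q\notin I_j\mid Y_q)\le2/200^2$, and hence $\Pr(q\text{ neglected}\mid Y_q)\le10^{-3}$.

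Suppose the events in 1 and 2 occur and $q$ is not neglected. Then indices of total weight at least $0.1$ satisfy $\zeta_j\le-1/2$, $q\in I_j$ and $|I_j|\le10^6Qr_j$. Hence $\Delta_q\ge10^{-4}U$.

Put $u'=\min(u,10^{-4}U/2)$, so that $u\lesssim u'<1$. By fact 3, with probability at least $0.99$, fewer than $Qu'/10$ neglected blocks have $|Y_q|\le u'$.

The number of blocks with $Y_q\ge-u'$ is binomial with mean at least $Q/2+Qu'/5$. For large $L_0$, Chebyshev's inequality makes it at least $Q/2+Qu'/10$ with probability at least $0.99$.

With probability at least $1/8-0.03$, more than $Q/2$ blocks therefore satisfy $Y_q+\Delta_q\ge u'$. This proves (6). ∎

### A.3 Proof of Theorem 3

Steps 1 and 2 prove (i), and Step-3 proves (ii). Note that $m\to\infty$, since each $\tau_m$ is positive.

**Step-1 (the indicator process):** The terms of $A_\infty$ are monotone and summable, so $j^2\lambda_j\to0$. Consequently $\Psi(\rho)/\rho\to0$ as $\rho\to0$.

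Fix $\epsilon$ and $\kappa>0$. Let $\rho=\kappa/\sqrt Q$, and choose $n$ with $Q\rho/2<2^n\le Q\rho$. By Lemma 6(b), $\sup_B\delta_n=o(2^{-n})=o(\rho)$. Also $\tau=o(\rho)$. Thus Lemma 7 applies for large $Q$. Letting $\kappa\to0$ and using Lemma 6(b) again, we get
$$\lim_{k\to\infty}\limsup_{Q\to\infty}\ \sup_a\ \mathbb E\sup_{f\in F_\epsilon}|\nu_a(f)-\nu_a(\pi_kf)|=0.\tag{7}$$

For fixed $f,g\in F_\epsilon$, the pair $(Z_f,Z_g)$ is asymptotically Gaussian. The Gaussian orthant formula gives
$$\operatorname{Cov}(\nu_0(f),\nu_0(g))\to\frac1{2\pi}\arcsin\frac{\langle f,\Sigma g\rangle}{\sigma(f)\sigma(g)}.$$
By Lindeberg's theorem, the finite-dimensional laws of $V(f):=\sqrt{2\pi}\,\sigma(f)\nu_0(f)$ converge to those of $W$. With (7), this gives $V\Rightarrow W$ in $\ell^\infty(F_\epsilon)$ (van der Vaart & Wellner, 1996, Theorems 1.5.4 and 1.5.6).

For fixed $x\in\mathbb R$ and $f\in F_\epsilon$, Lemma 5(a) shows that the variance of $\nu_{x/\sqrt Q}(f)-\nu_0(f)$ tends to zero. By (7), this difference is $o_P(1)$ uniformly on $F_\epsilon$.

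**Step-2 (inversion):** Let $n_x(f)$ count the blocks whose inner product with $f$, after corruption, exceeds $x/\sqrt Q$. Then $M_{N,Q}(f)>x$ if and only if $n_x(f)>Q/2$. By Step-1, Lemma 5(a) and $\sqrt Q\tau+N_c/\sqrt Q\to0$,
$$\sqrt{2\pi}\,\sigma(f)\,\frac{n_x(f)-Q/2}{\sqrt Q}=V(f)-x+o_P(1)\quad\text{uniformly on }F_\epsilon.$$
Since $\sup_{F_\epsilon}|V|=O_P(1)$, applying this on arbitrarily fine finite grids of $x$ gives $\sup_{F_\epsilon}|M_{N,Q}-V|=o_P(1)$.

As $\Gamma_Q$ is bounded, (5) shows that $\sup_{B\setminus F_\epsilon}|M_{N,Q}|$ tends to zero in probability when $Q\to\infty$ and then $\epsilon\to0$. Adding $B\setminus F_\epsilon$ as one more cell in the finite-partition criterion cited above gives convergence in $\ell^\infty(B)$.

**Step-3 (divergence):** Let $B_D=B\cap\operatorname{span}(e_1,\dots,e_D)$. Part (i), applied to the projected $\xi_n$, gives
$$T_{N,Q}\ge\sup_{B_D}M_{N,Q}\Rightarrow W_D^*:=\sup_{B_D}W.$$
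The variable $\sup_{B_D}M_Q$ has the same limit. For the projected covariance, the number $u$ in (6) satisfies $\sqrt Qu\to A_D^{3/4}$. So for large $D$,
$$\Pr\big(W_D^*\ge cA_D^{3/4}\big)\ge0.09.$$
The variance of a Gaussian supremum is at most the largest individual variance, so $\operatorname{Var}W_D^*\le\pi/2$. As $A_D\to\infty$, it follows that $W_D^*\to\infty$ in probability. ∎

### A.4 Proof of Theorem 4

Put
$$b=-\int K(\cdot,y)\psi(y)\,d\mathbb P(y),\qquad T_Q(b)=\sup_{f\in B}\,[M_Q(f)+\langle f,b\rangle].$$
The supremum is attained, by weak compactness. Functions in $\ker\Sigma$ are $\mathbb P$-a.s. constant. Hence $b$ lies in the closed span of the $e_j$ with $0<\lambda_j<1$. We reduce to $T_Q(b)$, show that $T_Q(b)-T_Q=o_P(1)$, and show that $T_Q$ does not concentrate on short intervals.

**Step-1 (Gaussian reduction):** Couple $y_n$ maximally with $y_n^0\sim\mathbb P$. The vector $K(\cdot,y_n^0)-K(\cdot,y_n)$ has mean $b/\sqrt N$ and second moment at most $2N^{-1/2}\int K(y,y)|\psi(y)|\,d\mathbb P(y)$. So $m^{-1/2}\sum_{n\in S_q}[K(\cdot,x_n)-K(\cdot,y_n)]$ equals a null block plus $b/\sqrt Q$, up to an error of $L^2$ norm $O(N^{-1/4})$. As in Section A.2,
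$$\mathbb E_\psi\big|\sqrt N\,\widehat{\mathrm{MMD}}_Q-T_Q(b)\big|\le Q\big(w_m+O(N^{-1/4})\big)\to0.$$
The same holds under the null with $b=0$.

**Step-2 (maximizers avoid each lower eigenvector):** We have $\Gamma_Q\to\infty$ and $\Gamma_Q=o(\sqrt Q)$. So (6) applies for large $Q$, and Lemma 8 strengthens it to
$$\Pr(T_Q\ge c\Gamma_Q)\to1.\tag{8}$$

Fix $j$ with $0<\lambda_j<1$, and fix $\epsilon\in(0,1)$. Write $(f_1,\sqrt{\lambda_j}f_j)=r(\cos\vartheta,\sin\vartheta)$. Choose $\vartheta_0\in(0,1)$ so small that
$$\kappa^2:=1-(1-\lambda_j)\epsilon^2+\vartheta_0^2/\lambda_j<1.$$
Split $\{f\in B:|f_j|\ge\epsilon\}$ into finitely many nonempty pieces, on each of which $\vartheta$ is within $\vartheta_0$ of a fixed angle.

For one piece $\mathcal E$, let $O$ be the linear map that subtracts this angle from $\vartheta$ and keeps $r$ and all other coordinates. It preserves $\sigma$, so the processes $M_Q\circ O$ and $M_Q$ have the same law. For $f\in\mathcal E$,
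$$\|Of\|^2\le1-f_1^2-f_j^2+r^2+r^2\vartheta_0^2/\lambda_j\le\kappa^2,\qquad(Of)_1\ge\epsilon\sqrt{\lambda_j}\cos\vartheta_0.$$
Hence Lemma 8 applies to $\mathcal E'=\kappa^{-1}O\mathcal E\subset B$. It gives $\sup_{\mathcal E'}M_Q=t_Q+O_P(1)$ for deterministic $t_Q$. Since $\sup_{\mathcal E}M_Q$ has the law of $\kappa\sup_{\mathcal E'}M_Q$,
$$\sup_{\mathcal E}M_Q=\kappa t_Q+O_P(1)\le\kappa T_Q+O_P(1).$$

Let $\mathcal M=\{f\in B:M_Q(f)\ge T_Q-2\|b\|\}$. By (8), $\mathcal M$ misses every piece with probability tending to one. Thus
$$\sup_{f\in\mathcal M}|f_j|=o_P(1)\quad\text{for each }j\text{ with }0<\lambda_j<1.\tag{9}$$
Both $T_Q$ and $T_Q(b)$ are attained in $\mathcal M$. Approximating $b$ by finite combinations of these $e_j$ gives
$$|T_Q(b)-T_Q|\le\sup_{f\in\mathcal M}|\langle f,b\rangle|=o_P(1).$$

**Step-3 (anti-concentration):** By (5) and (8), there is $\epsilon>0$ such that, with probability tending to one, every maximizer $f$ of $M_Q$ has $\sigma(f)>\epsilon$. By (9) and $\lambda_j\to0$, these maximizers satisfy $\sum_{\lambda_j<1}\lambda_jf_j^2=o_P(1)$. Let $k$ be the multiplicity of $\lambda_1$. With probability tending to one, some $i\le k$ therefore has $|f_i|\ge\epsilon':=\epsilon/(2\sqrt k)$.

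For each $i\le k$, the variable $z_i=\sqrt Q\langle e_i,\bar G\rangle$ is standard Gaussian and independent of $(G_q-z_ie_i/\sqrt Q)_q$. Given the latter, $T_Q$ is a convex function of $z_i$. Almost everywhere, its derivative is the coordinate $f_i$ of any maximizer.

For a convex function $H$, the set $\{|H-t|\le s,\ |H'|\ge\epsilon'\}$ has length at most $4s/\epsilon'$. Consequently
$$\sup_t\Pr(|T_Q-t|\le s)\le2ks/\epsilon'+o(1)\qquad\text{for every }s>0.$$
Together with Steps 1 and 2, this proves the theorem. ∎

## B Technical Lemmas

**Lemma 5 (Mass near a threshold).** *For $f\in F_\epsilon$, $h\in\mathcal H$, $a\in\mathbb R$ and $\rho\ge\tau$:*

*(a)* $|\Pr(Z_f\le a)-\Phi(a/\sigma(f))|\lesssim\tau/\epsilon$;

*(b)* $\Pr(|Z_f-a|\le|Z_h|)\lesssim(\sigma(h)+\tau)/\epsilon$;

*(c)* $\mathbb E\big[Z_h^2/\max(|Z_f-a|,\rho)^2\big]\lesssim\sigma(h)^2/(\epsilon\rho)$.

*Proof.* Apply Lemma 9 to a sum of at least $m/3$ copies of $\langle f,\xi_1\rangle$, and split the expectation at $\tau\sqrt m$. The error is at most $C(\tau/\epsilon+\tau^2/\epsilon^2)$. It is also at most one, so it is $\lesssim\tau/\epsilon$. This proves (a).

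Write $Z_1=Z'+Z''$, where the two parts contain $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ terms. Both counts are at least $m/3$. Hence, for all $s\ge0$,
$$\Pr(|Z_f-a|\le s\mid Z')\lesssim(s+\tau)/\epsilon,$$
and the same holds given $Z''$.

For (b), use $|Z_h|\le2\max(|Z'_h|,|Z''_h|)$ and condition on each part in turn. For (c), use $Z_h^2\le2(Z'_h)^2+2(Z''_h)^2$, the same conditioning, and the identity
$$\max(|x|,\rho)^{-2}=\int_\rho^\infty2s^{-3}\,\mathbb I\{|x|\le s\}\,ds.\qquad∎$$

**Lemma 6 (Nets).** *The following hold for $f\in B$ and $0\le k\le n$.*

*(a)* $\sum_{l=k}^n\sqrt{2^ls_{2^l}(f)}\lesssim(A_{2^n}-A_{\lfloor2^{k-1}\rfloor})^{3/4}$.

*(b)* $\sum_{l=0}^n\sqrt{2^l\delta_l(f)}\lesssim A_{2^n}^{3/4}$. *If $A_\infty<\infty$, then $\sup_{f\in B}\sum_{l\ge k}\sqrt{2^l\delta_l(f)}\to0$ as $k\to\infty$.*

*(c) There are maps $\pi_n:F_\epsilon\to F_\epsilon$ with at most $e^{C2^n}$ values such that $\sigma(f-\pi_nf)\le8\delta_n(f)$ on $F_\epsilon$.*

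*Proof.* (a) For $i<n$, let $\theta_i$ be the norm of $(f_j)_{2^i\le j<2^{i+1}}$. Let $\theta_n$ be the norm of $(f_j)_{j\ge2^n}$. Then $\sum_i\theta_i^2\le1$ and $s_{2^l}(f)\le\sum_{i=l}^n\sqrt{\lambda_{2^i}}\theta_i$. By subadditivity of the square root and Hölder's inequality,
$$\sum_{l=k}^n\sqrt{2^ls_{2^l}(f)}\lesssim\sum_{i=k}^n(4^i\lambda_{2^i})^{1/4}\theta_i^{1/2}\le\Big(\sum_{i=k}^n(4^i\lambda_{2^i})^{1/3}\Big)^{3/4}.$$
Monotonicity gives $(4^i\lambda_{2^i})^{1/3}\le2(A_{2^i}-A_{\lfloor2^{i-1}\rfloor})$, and the sum telescopes.

(b) We have
$$\sqrt{2^l\delta_l(f)}\le2^{-l}+\sum_{i\le l}2^{i-l}\sqrt{2^is_{2^i}(f)}.$$
Sum over $l$, and use (a) and $A_1=1$. For the second claim, the terms $2^{-l}$ and those with $i<k/2$ contribute at most $C2^{-k/2}A_\infty^{3/4}$. The remaining terms tend to zero uniformly, by (a).

(c) Since $8^{-n}\le\delta_n(f)<3$, the power of two $\delta\in[\delta_n(f),2\delta_n(f))$ takes at most $3n+3$ values. Fix one. For $l<n$, the vector $(\sqrt{\lambda_j}f_j)_{2^l\le j<2^{l+1}}$ lies in a ball of radius $8^{n-l}\delta$ in $\mathbb R^{2^l}$. This ball is covered by $(3\cdot16^{n-l})^{2^l}$ balls of radius $2^{l-n}\delta$.

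These choices partition $B$ into at most $e^{C2^n}$ cells. Since $s_{2^n}(f)\le\delta$, each cell has $\sigma$-diameter at most $4\delta$. Pick a point of $F_\epsilon$ in each cell that meets $F_\epsilon$. ∎

**Lemma 7 (Chaining).** *Let $0\le k\le n$ and $\rho\ge\max(\tau,\,2^n/Q,\,\sup_B\delta_n)$. For every $a$,*
$$\mathbb E\sup_{f\in F_\epsilon}|\nu_a(f)-\nu_a(\pi_kf)|\lesssim\frac1\epsilon\Big[\sup_{f\in B}\sum_{l=k}^n\sqrt{2^l\delta_l(f)}+\sqrt Q\rho+\sqrt{\Psi(\rho)/\rho}\Big].$$

*Proof.* The indicators of $\{Z_g>a\}$ and $\{Z_{g+h}>a\}$ differ only if $|Z_g-a|\le|Z_h|$. Lemma 5(b) bounds the probability of this event.

- **From $\pi_k$ to $\pi_n$.** Let $t\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$, all $f\in F_\epsilon$ and $k<l\le n$ satisfy
$$|\nu_a(\pi_lf)-\nu_a(\pi_{l-1}f)|\lesssim t\Big[\sqrt{2^l\big(\delta_l(f)+\delta_{l-1}(f)+\tau\big)/\epsilon}+2^l/\sqrt Q\Big].$$
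Sum over $l$ and integrate over $t$. The result is within the claimed bound, because $\sqrt{2^n\tau}+2^n/\sqrt Q\le2\sqrt Q\rho$.

- **From $\pi_n$ to the identity.** The residual $f-\pi_nf$ lies in $\mathcal D=\{h:\|h\|\le2,\ \sigma(h)\le8\rho\}$. For a value $g$ of $\pi_n$, put $\omega_q=1/\max(|\langle g,Z_q\rangle-a|,\rho)$ and
$$X_g=\sup_{h\in\mathcal D}\sum_q\Big[\mathbb I\{|\langle g,Z_q\rangle-a|\le\rho\}+\min\big(1,\omega_q^2\langle h,Z_q\rangle^2\big)\Big].$$
If $\pi_nf=g$, the indicators for $f$ and $g$ differ on at most $X_g$ blocks. So
$$|\nu_a(f)-\nu_a(\pi_nf)|\le Q^{-1/2}\max_gX_g+C\sqrt Q\rho/\epsilon.$$

- **The mean of $X_g$.** By Lemma 5(a,c), each summand has mean $\lesssim\rho/\epsilon$. The map $x\mapsto\min(1,x^2)$ is 2-Lipschitz and vanishes at zero. With independent signs $\chi_q$, symmetrization and contraction give
$$\mathbb EX_g\lesssim Q\rho/\epsilon+\mathbb E\sup_{h\in\mathcal D}\Big|\Big\langle h,\sum_q\chi_q\omega_qZ_q\Big\rangle\Big|.$$
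On $\mathcal D$ we have $\sum_jh_j^2\max(1,\lambda_j/\rho^2)\le68$. By Cauchy–Schwarz and Lemma 5(c), the last expectation is at most
$$\Big(68\,Q\sum_j\min(1,\rho^2/\lambda_j)\,\mathbb E[\omega_1^2Z_{e_j}^2]\Big)^{1/2}\lesssim\sqrt{Q\Psi(\rho)/(\epsilon\rho)}.$$

- **The maximum over $g$.** Lemma 10, applied to $X_g/2$, gives
$$\mathbb E\max_gX_g\le2\ln\sum_g\mathbb Ee^{X_g/2}\lesssim2^n+\max_g\mathbb EX_g.$$

Since $2^n\le Q\rho$, the lemma follows. ∎

**Lemma 8 (Bounded fluctuations).** *Fix $\Sigma$, $\epsilon>0$ and a nonempty set $\mathcal E\subset\{f\in B:f_1\ge\epsilon\}$. If $t_Q$ is a median of the law of $\sup_{\mathcal E}M_Q$, then $\sup_{\mathcal E}M_Q=t_Q+O_P(1)$ as $Q\to\infty$.*

*Proof.* For $\mathbf a\in[-1,1]^Q$, let
$$\mathcal C(\mathbf a)=\max_{f\in\mathcal E}\#\{q:\langle f,G_q\rangle>a_q\}.$$
Fix $q$. Let $\mathcal C_{-q}$ be the same maximum without block $q$, and let $\mathcal E_q$ be its set of maximizers. Write $G_q=ze_1+G'$, with $z$ standard Gaussian and independent of $G'$. Then
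$$\mathcal C(\mathbf a)=\mathcal C_{-q}+\mathbb I\{H(z)>a_q\},\qquad H(z)=\sup_{f\in\mathcal E_q}\big[f_1z+\langle f,G'\rangle\big].$$

The difference quotients of $H$ lie in $[\epsilon,1]$, and $|H(0)|\le\|G'\|$. So for $-1\le a<a'\le1$, the set $\{z:a<H(z)\le a'\}$ is an interval of length at least $a'-a$ inside $\{|z|\le(1+\|G'\|)/\epsilon\}$. Its probability is at least $c_0(a'-a)$, where $c_0>0$ depends only on $\Sigma$ and $\epsilon$. Raising the thresholds one at a time gives
$$\mathbb E\mathcal C(a\mathbf 1)-\mathbb E\mathcal C(a'\mathbf 1)\ge c_0Q(a'-a).\tag{10}$$

Now $\sup_{\mathcal E}M_Q>\sqrt Qa$ if and only if $\mathcal C(a\mathbf 1)>Q/2$. By Lemma 10, $\operatorname{Var}\mathcal C\le Q/4$. By Theorem 2, $a_0:=t_Q/\sqrt Q\to0$. The definition of $t_Q$ and Chebyshev's inequality imply
$$\mathbb E\mathcal C(a_0\mathbf 1)\le Q/2+\sqrt Q,\qquad\mathbb E\mathcal C(a\mathbf 1)\ge Q/2-\sqrt Q\quad(a<a_0).$$
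Combine these with (10) and apply Chebyshev's inequality again. For fixed $x>1/c_0$ and large $Q$,
$$\Pr\big(|\sup\nolimits_{\mathcal E}M_Q-t_Q|>x\big)\le\frac1{2(c_0x-1)^2}.\qquad∎$$

## C External Lemmas

Bernstein's inequality, symmetrization, contraction and the variance bound for Gaussian suprema are used in their standard forms (Boucheron et al., 2013). We also use the following results.

**Lemma 9 (Berry–Esseen under two moments; Chen & Shao, 2001, Theorem 2.1).** *If $X_1,\dots,X_k$ are i.i.d. and centered with variance $s^2>0$, then*
$$\sup_x\Big|\Pr\Big(\sum_iX_i\le xs\sqrt k\Big)-\Phi(x)\Big|\le\frac C{s^2}\,\mathbb E\Big[X_1^2\min\Big(1,\frac{|X_1|}{s\sqrt k}\Big)\Big].$$

**Lemma 10 (Bounded differences and self-bounding; Boucheron et al., 2013, Corollary 3.2, Theorems 6.2 and 6.12).** *Let $X$ be a function of independent $Z_1,\dots,Z_Q$ that changes by at most one when one argument changes. Then $\operatorname{Var}X\le Q/4$ and $\Pr(X>\mathbb EX+x\sqrt Q)\le e^{-2x^2}$ for $x>0$. If $X=\sup_\phi\sum_q\phi(Z_q)$ over a countable class of $[0,1]$-valued functions, then also $\ln\mathbb Ee^X\le(e-1)\mathbb EX$.*

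**Lemma 11 (Wasserstein CLT; Zhai, 2018, Theorem 1.1).** *Let $X_1,\dots,X_m$ be i.i.d. centered vectors in $\mathbb R^D$ with $\|X_1\|\le L$ almost surely. The 2-Wasserstein distance between $m^{-1/2}\sum_iX_i$ and the centered Gaussian with the same covariance is at most $5L\sqrt D\,(1+\ln m)/\sqrt m$.*
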